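\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand\R{\mathbb{R}}
\newcommand\cH{\mathcal{H}}
\newcommand\cB{\mathcal{B}}
\newcommand\cR{\mathcal{R}}
\newcommand\cS{\mathcal{S}}
\newcommand\cN{\mathcal{N}}
\newcommand\cP{\mathcal{P}}
\newcommand\Edp{E_{\mathrm{dp}}}
\newcommand\Ebest{E_{\mathrm{best}}}
\DeclareMathOperator*{\argmin}{argmin}

\title{The price of a smooth prior in subspace projection regularization on bounded domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subspace projection regularization (SPR) solves a Bayesian linear inverse problem by stopping a Krylov iteration built from the prior covariance. We determine which kernels make it order optimal, among stationary kernels with a positive, continuous, radially nonincreasing spectral density. The forward operator is smoothing of finite order $a$ on a bounded Lipschitz domain with a smooth piece of boundary. The solution lies in the unit ball of a Sobolev space $H^s$ that the prior oversmooths. For noise of norm at most $\delta$, the optimal rate $\delta^{s/(s+a)}$ is attainable if and only if the spectral density is doubling. If it is, the discrepancy principle attains this rate. If it is not, no choice of parameters does, for SPR, its hybrid variant, the truncated GSVD or the posterior mean. Hence every infinitely smooth kernel in the class is suboptimal. For the Gaussian kernel with a fixed length scale, the discrepancy principle has worst-case error of exact order $\delta^{(s-a)/(s+a)}$, and no parameter choice improves on $\delta^{s/(s+2a)}$. On a cube and for $a>1/2$, this kernel also loses a power of $\delta$ under Gaussian white noise.

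\medskip\noindent
\textbf{Keywords} Bayesian inverse problem $\cdot$ Gaussian prior $\cdot$ subspace projection regularization $\cdot$ oversmoothing $\cdot$ Mat\'ern kernel $\cdot$ Markov inequality

\noindent
\textbf{Mathematics Subject Classification} 65J20 $\cdot$ 65J22 $\cdot$ 65F22 $\cdot$ 62G20
\end{abstract}

\section{Introduction}
Many problems in imaging and in the physical sciences ask for a function $x$ on a bounded domain $D\subset\R^d$, given indirect data
\begin{equation}\label{model}
b=Ax+\varepsilon ,
\end{equation}
where $A$ is a compact linear operator and $\varepsilon$ is noise. In the Bayesian treatment, $x$ receives a Gaussian prior with covariance $\lambda^{-1}N$, and $N$ is often the integral operator of a stationary kernel $\kappa$. The maximum a posteriori (MAP) estimate, which is also the posterior mean, minimizes
\begin{equation}\label{tikh}
\|Az-b\|^2+\lambda\|z\|_{\cH}^2 .
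\end{equation}
Here $\cH$ is the reproducing kernel Hilbert space of $\kappa$ on $D$, whose norm is the $N^{-1}$-norm.

For large problems, \eqref{tikh} is replaced by a sequence of small problems on Krylov subspaces generated by $NA^*A$. This idea underlies priorconditioned CGLS \cite{CPSV} and the generalized hybrid method \cite{CS}. Li \cite{Li} derives the generalized Golub--Kahan bidiagonalization (gen-GKB) by viewing $A$ as an operator on $\cH$, and obtains a subspace projection regularization (SPR) method in which the number of steps replaces $\lambda$. The analysis in \cite{Li} compares SPR with the truncated generalized singular value decomposition (TGSVD). The experiments use Gaussian, exponential and Mat\'ern kernels, and measure the error in the Euclidean norm. This leaves a question open: for which kernels do these subspaces give an accurate reconstruction in that norm?

The theory of conjugate gradients \cite{Nem,EHN,HR} does not answer it. Applied to SPR, it bounds the reconstruction error in $\cH$ and needs $x\in\cH$, which is very restrictive for a smooth kernel. For $x\notin\cH$, the guiding result is Natterer's theorem \cite{Nat}: in a Hilbert scale, a penalty of too high an order still gives the optimal rate. This principle extends to the discrepancy principle and to nonlinear problems \cite{EHN,HM}, and it has counterparts for rescaled Gaussian priors \cite{KVZ,GVY}. Boundary conditions complicate its use in Sobolev spaces \cite{Neu}. These results concern priors of finite order.

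For infinitely smooth kernels, the evidence comes mainly from regression, where $A=I$. With $\lambda$ fixed by the prior, the Gaussian kernel can give logarithmic rates \cite{VZ}. With $\lambda$ tuned, it is minimax optimal over Sobolev classes, even at a fixed length scale; see Lin and Brown \cite{LB} for the periodic case and Lin and Reimherr \cite{LR} for bounded domains. Karvonen and Oates \cite{KO} argue against the use of this kernel. Closest in mechanism to our work are the boundary effects known for Gaussian interpolation \cite{PD} and for differentiating Legendre expansions \cite{CQ,LNP}.

We show that Natterer's principle fails for inverse problems on bounded domains when a stationary prior is too smooth, and we locate the threshold. Throughout, $D$ is Lipschitz with a smooth piece of boundary, $A$ is smoothing of order $a>0$ in the sense of \eqref{A}, and $\kappa$ has spectral density $w(|\xi|)^2$ with $w$ positive, continuous and nonincreasing. Errors are measured in $L^2(D)$, in the worst case over the unit ball of $H^s(D)$. Upper bounds also require that $r^sw(r)$ eventually decreases to zero. Our contributions are the following.
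\begin{itemize}
\item For noise of norm at most $\delta$, the optimal rate $\delta^{s/(s+a)}$ is attainable if and only if $w$ is doubling, that is, $w(r)\le Cw(2r)$ (Theorem~\ref{thm:main}). Sufficiency holds for the discrepancy principle (DP). Necessity holds even if an oracle that knows $x$ selects the best of all SPR, hybrid, TGSVD and MAP solutions.
\item We bound the error of DP from both sides in terms of the ratios $w(r)/w(2r)$, with constants independent of the kernel (Theorems~\ref{thm:lower} and \ref{thm:upper}). As $\delta\to0$, a Mat\'ern kernel of smoothness $\nu$ costs a factor of exact order $(\nu+d/2)^a$. A fixed Gaussian kernel gives the exact order $\delta^{(s-a)/(s+a)}$, which is unbounded if $s<a$, and even the oracle has error at least $c\,\delta^{s/(s+2a)}$.
\item On a cube and for $a>1/2$, a fixed Gaussian kernel also loses a power of $\delta$ under white noise, again for all four methods and all parameter choices (Theorem~\ref{thm:white}).
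\end{itemize}

The loss comes from the boundary. A function with frequencies at most $n$ can oscillate at the rate $n\ell$ next to $\partial D$ if it may be $e^{\ell}$ times larger outside $D$. When $w$ falls steeply, the prior regards this boundary layer as more plausible than an ordinary signal of frequency $Cn$. All four methods then fit noise in the layer before they fit the signal.

Section~\ref{sec2} fixes the setting. Section~\ref{sec3} proves two properties of the regularized solutions that hold for any operator. Section~\ref{sec4} studies the space $\cH$ and proves the main theorems. Section~\ref{sec5} treats specific kernels and white noise, and Section~\ref{sec6} concludes.

\section{The inverse problem and its regularized solutions}\label{sec2}
Let $D\subset\R^d$ be a bounded Lipschitz domain whose boundary is $C^\infty$ near at least one of its points. Intervals, convex polyhedra and smooth domains qualify. For $t\in\R$, let $H^t(D)$ be the space of restrictions of $H^t(\R^d)$, with norm $\|\cdot\|_t$. These spaces have a common bounded extension operator $\mathcal E$ \cite{Ry}, so they inherit the interpolation properties of $H^t(\R^d)$.

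All spaces are real. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ both for $L^2(D)$ and for the Hilbert space $\mathcal Y$ of data, and $\|\cdot\|_{\R^d}$ for the norm of $L^2(\R^d)$. A noise covariance, if present, is absorbed into the inner product of $\mathcal Y$. Functions on $\R^d$ are restricted to $D$ without comment. Let $\cB_n$ be the space of $f\in L^2(\R^d)$ whose unitary Fourier transform $\hat f$ vanishes for $|\xi|>n$.

\subsection{The forward operator and the prior}
We assume that $A:L^2(D)\to\mathcal Y$ is bounded and that, for some $a>0$,
\begin{equation}\label{A}
\|x\|_{-a}\le C\|Ax\|,\qquad \|A^*Ax\|_{2a}\le C\|x\|\qquad\text{for all }x\in L^2(D).
\end{equation}
Examples are integration on an interval ($a=1$), the solution operator of the Dirichlet Poisson problem on a smooth domain ($a=2$), and the Radon transform ($a=(d-1)/2$, $d\ge2$). Another is any convolution from $L^2(D)$ to $L^2(\R^d)$ whose symbol has modulus comparable to $(1+|\xi|)^{-a}$.

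By interpolation, $(A^*A)^{1/2}$ maps $L^2(D)$ boundedly into $H^a(D)$. The embedding $H^t(D)\subset L^2(D)$ has singular values $O(i^{-t/d})$. Hence
\begin{equation}\label{A1}
\|A^*u\|_a\le C\|u\|,\qquad\text{and the $i$-th eigenvalue of $A^*A$ is at most }Ci^{-2a/d}.
\end{equation}
Fix an integer $q\ge2a$. For $m\ge1$ we have the implications
\begin{align}
\|f\|_1\le Cm\|f\|\quad&\Longrightarrow\quad \|f\|\le Cm^a\|f\|_{-a}\le Cm^a\|Af\|,\label{A2}\\
|\langle f,\varphi\rangle|\le Cm^{-q}\|f\|\,\|\varphi\|_q\ \text{ for all }\varphi\quad&\Longrightarrow\quad \|A^*Af\|\le Cm^{-2a}\|f\|.\label{A3}
\end{align}
The first follows from $\|f\|^{1+a}\le C\|f\|_{-a}\|f\|_1^a$. For the second, interpolate with the Cauchy--Schwarz inequality to replace $q$ by $2a$, and take $\varphi=A^*Ax$ with $x$ arbitrary.

The covariance kernel is
\[
\kappa(y)=(2\pi)^{-d}\int_{\R^d}w(|\xi|)^2e^{i\xi\cdot y}\,d\xi ,
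\]
where $w:[0,\infty)\to(0,\infty)$ is continuous and nonincreasing and the integral converges absolutely. Its reproducing kernel Hilbert space on $D$ has the norm
\[
\|z\|_{\cH}=\min\bigl\{\|\hat f/w(|\cdot|)\|_{\R^d}:\ f|_D=z\bigr\}.
\]
It contains the restrictions of every $\cB_n$, so it is dense in $L^2(D)$.

Fix $s>0$. For upper bounds we assume that the prior oversmooths $H^s$:
\begin{equation}\label{over}
r^sw(r)\ \text{is nonincreasing for large $r$ and tends to zero.}
\end{equation}
Then $n^sw(n)\le(1+r^2)^{s/2}w(r)$ for all $r\le n$ once $n$ is large, and so
\begin{equation}\label{over1}
w(n)\|f\|_{\cH}\le n^{-s}\|f\|_{H^s(\R^d)}\qquad\text{for }f\in\cB_n .
\end{equation}

\subsection{Four families of solutions}
Let $T:\cH\to\mathcal Y$ be the restriction of $A$. It is injective and Hilbert--Schmidt, and $T^*=NA^*$. Its singular system $Tz_i=\sigma_iu_i$, with $\sigma_1\ge\sigma_2\ge\cdots$, is the continuous form of the GSVD. In exact arithmetic, gen-GKB generates the solution subspaces
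\[
\cS_k=\operatorname{span}\{(T^*T)^jT^*b:\ 0\le j<k\};
\]
see \cite[Section 3]{Li}. Put $\cS_\infty=\cH$ and $b_i=\langle b,u_i\rangle$, and define
\[
x_{k,\lambda}=\argmin_{z\in\cS_k}\bigl\{\|Tz-b\|^2+\lambda\|z\|_{\cH}^2\bigr\},
\qquad
x_k^{\mathrm{tgsvd}}=\sum_{i\le k}\frac{b_i}{\sigma_i}z_i .
\]
The SPR solutions are $x_k=x_{k,0}$ with $0\le k<\infty$. For $\lambda>0$, $x_{k,\lambda}$ is a hybrid solution if $k<\infty$, and the MAP estimate if $k=\infty$. Let $\cR(b)$ be the set of all SPR, hybrid, MAP and TGSVD solutions. The oracle error is
\[
\Ebest(\delta)=\sup_{\|x\|_s\le1,\ \|\varepsilon\|\le\delta}\ \inf_{\hat x\in\cR(Ax+\varepsilon)}\|\hat x-x\| .
\]
A lower bound on $\Ebest$ applies to every way of choosing $k$ and $\lambda$, including the L-curve and generalized cross-validation.

Fix $\tau>1$. If $\|b\|\le\tau\delta$, the \emph{DP solution} is zero. Otherwise a DP solution is one of the following:
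\begin{itemize}
\item $x_k$ or $x_k^{\mathrm{tgsvd}}$, with the first $k$ for which the residual norm is at most $\tau\delta$;
\item $x_{k,\lambda}$, with any $k\le\infty$ and $\lambda>0$ for which the residual norm equals $\tau\delta$.
\end{itemize}
They exist because $b$ is at distance at most $\delta$ from the range of $T$. We write $\Edp(\delta)$ for the worst-case error, over the same $x$ and $\varepsilon$, of an arbitrary rule that returns a DP solution.

The benchmark is $\delta^{s/(s+a)}$. No method can do better in order, since Lemma~\ref{lem:signal} below provides functions $\pm x$ of this size that are both compatible with $b=0$. In Sections~\ref{sec3} and \ref{sec4}, the positive constants $c$ and $C$ depend only on $D$, $A$, $s$ and $\tau$. They do not depend on $w$.

\section{Two properties of the projected solutions}\label{sec3}
Let $r_i=b-Tx_i$ and $g_i=T^*r_i$. Then $g_i\in\cS_{i+1}$ and $g_i\perp\cS_i$. Once some $g_i$ vanishes, the subspaces stop growing. We may therefore assume that $g_0,\dots,g_{k-1}$ are nonzero, so that they form an orthogonal basis of $\cS_k$ \cite{HS}. For $i\le k$ we have $\langle r_i,b\rangle=\|r_i\|^2$ and $\langle r_i,r_k\rangle=\|r_k\|^2$. Thus $\langle x_k,g_i\rangle_{\cH}=\|r_i\|^2-\|r_k\|^2$, and
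\begin{equation}\label{norm}
\|x_k\|_{\cH}^2\le\sum_{i<k}\frac{\|r_i\|^4}{\|g_i\|_{\cH}^2}.
\end{equation}

The first property is a form of the classical stability of DP \cite{Nem,EHN}.

\begin{lemma}\label{lem:dp}
Let $z\in\cH$ and $\|b-Tz\|\le\vartheta\tau\delta$ with $\vartheta<1$. Then every DP solution satisfies $\|\hat x\|_{\cH}\le\|z\|_{\cH}/(1-\vartheta)$.
\end{lemma}
\begin{proof}
Let $k$ be the DP index of SPR. For $i<k$ we have $\|r_i\|>\tau\delta$, so
\[
\|r_i\|^2=\langle r_i,b\rangle\le\langle g_i,z\rangle_{\cH}+\vartheta\|r_i\|^2 .
\]
Insert this into \eqref{norm} and use Bessel's inequality to get the bound for $x_k$.

If $x_{j,\lambda}$ has residual norm $\tau\delta$, then $j\ge k$. Comparing the values of \eqref{tikh} at $x_{j,\lambda}$ and $x_k$ gives $\|x_{j,\lambda}\|_{\cH}\le\|x_k\|_{\cH}$.

For TGSVD with DP index $k\ge1$, the residual at step $k-1$ gives $\tau\delta<\sigma_k\|z\|_{\cH}+\vartheta\tau\delta$. Hence $\|\hat x\|_{\cH}\le\|z\|_{\cH}+\vartheta\tau\delta/\sigma_k\le\|z\|_{\cH}/(1-\vartheta)$.
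\end{proof}

The second property concerns data with two parts, one of which is much cheaper to fit in the norm of $\cH$. None of the methods starts on the expensive part before it has fitted the cheap one. For the Krylov solutions, which are nonlinear in $b$, the proof uses the weights of minimal residual smoothing \cite{ZW}.

\begin{lemma}\label{lem:order}
Let $b=\bar b+Tz$ with $z\ne0$ and $\|b\|\le B$. Suppose that $\|T^*\bar b\|_{\cH}\|z\|_{\cH}\le\eta^4B^2$ for some $0<\eta<1$. Then every $\hat x\in\cR(b)$ satisfies
\[
|\langle T\hat x,\bar b\rangle|\le\eta B^2\qquad\text{or}\qquad|\langle b-T\hat x,Tz\rangle|\le4\eta B^2 .
\]
\end{lemma}
\begin{proof}
The first inequality holds if $\|\hat x\|_{\cH}\le\eta^{-3}\|z\|_{\cH}$, so assume the opposite. The MAP and TGSVD solutions satisfy
\[
\|\hat x\|_{\cH}\,\|T^*(b-T\hat x)\|_{\cH}\le B^2 .
\]
Indeed, the product equals $\lambda\|\hat x\|_{\cH}^2$ in the first case, and is at most $(B/\sigma_k)\sigma_{k+1}B$ in the second. The second inequality follows for these solutions.

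Now let $\hat x=x_{k,\lambda}$ with $k<\infty$ and $\lambda\ge0$, and put $R=\eta^{-2}\|z\|_{\cH}$. Since $\|x_k\|_{\cH}\ge\|\hat x\|_{\cH}>R$, there is $j<k$ with $\|x_j\|_{\cH}\le R<\|x_{j+1}\|_{\cH}$. Let $S=\sum_{i\le j}\|g_i\|_{\cH}^{-2}$ and $\omega_i=\|g_i\|_{\cH}^{-2}/S$. By \eqref{norm}, $R^2\le B^4S$, so
\[
\Bigl\|\sum_{i\le j}\omega_ig_i\Bigr\|_{\cH}=S^{-1/2}\le B^2/R .
\]
For $i\le j$, the relation $g_i\perp x_i$ gives
\[
\|\bar b\|^2=\|r_i-T(z-x_i)\|^2\ge\|r_j\|^2-2\langle g_i,z\rangle_{\cH}.
\]
Averaging with the weights $\omega_i$ yields $\|r_j\|^2\le\|\bar b\|^2+2\eta^2B^2$. Since $r_j=\bar b+T(z-x_j)$ and $\|z-x_j\|_{\cH}\le2R$, we obtain
\[
\|T(z-x_j)\|^2\le2\eta^2B^2+4R\|T^*\bar b\|_{\cH}\le6\eta^2B^2 .
\]
Finally, $\|b-T\hat x\|^2+\lambda\|\hat x\|_{\cH}^2\le B^2$. As $x_j\in\cS_k$, the optimality condition for $\hat x$ gives
\[
|\langle b-T\hat x,Tx_j\rangle|=\lambda|\langle\hat x,x_j\rangle_{\cH}|\le B^2R/\|\hat x\|_{\cH}\le\eta B^2 .
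\]
Therefore $|\langle b-T\hat x,Tz\rangle|\le(1+\sqrt6)\eta B^2$.
\end{proof}

\section{Regularization properties of stationary priors}\label{sec4}

\subsection{Approximation in the space of the prior}
For very smooth kernels, $w(n)$ does not describe $\cH$ correctly, because on a bounded domain low frequencies can imitate high ones. We use instead
\[
v_\ell(n)=\max_{0\le r\le n}(r/n)^\ell w(r)\ \ge w(n),\qquad v(n)=v_n(n).
\]
Fix $R\ge1$ with $|y|\le R$ on $D$. For $z\in\cH$, we split its minimal extension as $f_0+f_1$, with $f_0\in\cB_n$ and $f_1\perp\cB_n$. Then
\begin{equation}\label{high}
\|f_1\|\le w(n)\|z\|_{\cH},\qquad\|f_1\|_{-a}\le n^{-a}w(n)\|z\|_{\cH}.
\end{equation}
We first construct signals that are expensive to fit.

\begin{lemma}\label{lem:signal}
For $n\ge1$ there is a space $X_n\subset C_c^\infty(D)$ of dimension $\lceil n^d\rceil$ such that, for $x\in X_n$,
\begin{gather*}
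\|x\|_s\le Cn^s\|x\|,\qquad cn^{-a}\|x\|\le\|Ax\|\le Cn^{-a}\|x\|,\\
\|A^*Ax\|\le Cn^{-a}\|Ax\|,\qquad\|T^*Ax\|_{\cH}\le Cn^{-a}v(n)\|Ax\|.
\end{gather*}
\end{lemma}
\begin{proof}
Let $V$ be the space of polynomials of degree less than $k=\lceil e^2Rn\rceil$. For $z\in\cH$, the Taylor polynomial of $f_0$ at the origin approximates $f_0$ on $D$ with uniform error at most
\[
\int_{|\xi|\le n}\frac{(R|\xi|)^k}{k!}|\hat f_0(\xi)|\,d\xi\le Cn^{d/2}\Bigl(\frac{eRn}{k}\Bigr)^kv(n)\|z\|_{\cH}\le Cv(n)\|z\|_{\cH}.
\]
By \eqref{high}, the $L^2(D)$-distance from $z$ to $V$ is at most $Cv(n)\|z\|_{\cH}$.

Take $\dim V+2\lceil n^d\rceil$ disjointly supported translates in $D$ of a fixed bump function, scaled to width $c/n$. On their span, $\|x\|_t\le C_tn^t\|x\|$ for integers $t\ge0$, and by interpolation for all $t\ge0$. Thus \eqref{A2} gives $\|Ax\|\ge cn^{-a}\|x\|$.

Choose $X_n$ in this span so that every $x\in X_n$ is orthogonal to the first $\lceil n^d\rceil$ eigenfunctions of $A^*A$, and $A^*Ax\perp V$. The upper bounds on $\|Ax\|$ and $\|A^*Ax\|$ follow from \eqref{A1}. The last bound follows from
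\[
|\langle Ax,Tz\rangle|=|\langle A^*Ax,z\rangle|\le Cv(n)\|A^*Ax\|\,\|z\|_{\cH}.\qedhere
\]
\end{proof}

Next we show that functions of somewhat lower frequency cost at most $C/v(n)$.

\begin{lemma}\label{lem:cheap}
There is $c_0\in(0,1)$ with the following property. For $n\ge d+2$ and $f\in\cB_{c_0n}$, there is $z\in\cH$ with $\|z-f\|\le Ce^{-n}\|f\|_{\R^d}$ such that either
\[
z=f|_D\ \text{ and }\ v(n)\le w(c_0n),\qquad\text{or}\qquad v(n)\|z\|_{\cH}\le Ce^{-n}\|f\|_{\R^d}.
\]
In both cases $v(n)\|z\|_{\cH}\le C\|f\|_{\R^d}$.
\end{lemma}
\begin{proof}
Take $c_0=1/(2e^4R)$, and let $v(n)=(r/n)^nw(r)$ with $0<r\le n$. If $r\ge c_0n$, the first alternative holds.

Otherwise put $t_0=r/(c_0n)<1$, $k=\lceil n/2\rceil$ and $t_j=jt_0/k$ for $1\le j\le k$. Let $\alpha_j$ be the Lagrange weights for extrapolation from these $k$ nodes to $t=1$, and set
\[
z(y)=\sum_{j=1}^k\alpha_jf(t_jy).
\]
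The interpolation error formula for $t\mapsto f(ty)$ gives, for $y\in D$,
\[
|f(y)-z(y)|\le Cn^{d/2}\frac{(c_0nR)^k}{k!}\|f\|_{\R^d}\le Cn^{d/2}(2ec_0R)^k\|f\|_{\R^d}\le Ce^{-n}\|f\|_{\R^d}.
\]
Moreover $z\in\cB_r$, and
\[
\sum_j|\alpha_j|\le\sum_j\frac{(k/t_0)^{k-1}}{(j-1)!\,(k-j)!}\le(2e/t_0)^k .
\]
Since $n\ge k+d/2$, it follows that
\[
v(n)\|z\|_{\cH}\le(c_0t_0)^n(2e/t_0)^k(k/t_0)^{d/2}\|f\|_{\R^d}\le Ce^{-n}\|f\|_{\R^d}.\qedhere
\]
\end{proof}

For the upper bounds we need to approximate $x$ and $Ax$ at the same time.

\begin{lemma}\label{lem:jackson}
Let $\|x\|_s\le1$ and $n\ge1$. There is $f\in\cB_n$ with
\[
\|f\|_{H^s(\R^d)}\le C,\qquad\|x-f\|\le Cn^{-s},\qquad\|A(x-f)\|\le Cn^{-s-a}.
\]
\end{lemma}
\begin{proof}
Let $\Pi$ be the orthogonal projector onto $\cB_n$. Then $\|\varphi-\Pi\mathcal E\varphi\|\le Cn^{-t}\|\varphi\|_t$ for $t=s$ and $t=a$. Put $x'=x-\Pi\mathcal Ex$. Let $g\in\cB_n$ minimize $\|g\|_{\R^d}^2+n^{2a}\|A(x'-g)\|^2$, and let $J$ be the minimum.

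With $\varphi=n^{2a}A^*A(x'-g)$, optimality means that $\langle g,h\rangle_{\R^d}=\langle\varphi,h\rangle$ for all $h\in\cB_n$. The choice $h=g$ gives $J=\langle\varphi,x'\rangle$. The choice $h=\Pi\mathcal E\varphi$ and \eqref{A1} give
\[
\|\varphi\|^2=\langle g,h\rangle_{\R^d}+\langle\varphi,\varphi-h\rangle\le C\|\varphi\|\bigl(\|g\|_{\R^d}+n^{-a}\|\varphi\|_a\bigr)\le C\|\varphi\|J^{1/2}.
\]
Hence $J^{1/2}\le C\|x'\|\le Cn^{-s}$, and $f=\Pi\mathcal Ex+g$ has the three properties.
\end{proof}

\subsection{A Markov inequality and a boundary layer}
The next lemma limits the amplification of noise. Its proof adapts the classical argument for the Cartan--Gorny inequality \cite{Go}. We use the $L^2$ Markov inequality \cite{CQ}: on an interval of length $h$, a polynomial $P$ of degree at most $\ell$ satisfies $\|P'\|_{L^2}\le C\ell^2h^{-1}\|P\|_{L^2}$.

\begin{lemma}\label{lem:markov}
For $n\ge1$, integers $2\le\ell\le4n$ and $z\in\cH$,
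\[
\|z\|\le C(n\ell)^a\|Az\|+C\bigl(\ell^aw(n)+e^{-\ell}v_\ell(n)\bigr)\|z\|_{\cH}.
\]
\end{lemma}
\begin{proof}
Let $g$ be smooth on an interval $I$ of length $h$, and let $P$ be its Taylor polynomial of degree $\ell-1$ at an endpoint. For $j=0,1$, the integral form of the remainder gives
\[
\|(g-P)^{(j)}\|_{L^2(I)}\le\frac{h^{\ell-j}}{(\ell-j)!}\|g^{(\ell)}\|_{L^2(I)}.
\]
Markov's inequality then yields
\begin{equation}\label{oned}
\|g'\|_{L^2(I)}\le\frac{C\ell^2}{h}\Bigl(\|g\|_{L^2(I)}+\frac{h^\ell}{\ell!}\|g^{(\ell)}\|_{L^2(I)}\Bigr).
\end{equation}

The Lipschitz domain $D$ is a finite union of open sets $D_j$ with $D_j+\Gamma_j\subset D$, where each $\Gamma_j$ is an open truncated cone. Put $t=c\ell/n$, with $c$ so small that $t$ is less than the heights of the cones and $(2t)^\ell/\ell!\le(en)^{-\ell}$. Let $\omega$ be a unit vector pointing into $\Gamma_j$. The set $D_j+[0,t]\omega\subset D$ meets each line parallel to $\omega$ in disjoint intervals of length at least $t$. Cut them into pieces with lengths in $[t,2t]$, apply \eqref{oned} to $f_0$ on each piece, and sum the squares over the pieces and the lines.

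We have $\|\partial_\omega^\ell f_0\|_{\R^d}\le n^\ell v_\ell(n)\|z\|_{\cH}$. Using $d$ independent directions for each $j$, we get
\[
\|f_0\|_1\le Cn\ell\bigl(\|f_0\|+e^{-\ell}v_\ell(n)\|z\|_{\cH}\bigr).
\]
So either $\|f_0\|\le e^{-\ell}v_\ell(n)\|z\|_{\cH}$, or \eqref{A2} gives
\[
\|f_0\|\le C(n\ell)^a\|f_0\|_{-a}\le C(n\ell)^a\bigl(\|Az\|+\|f_1\|_{-a}\bigr).
\]
In both cases \eqref{high} completes the proof.
\end{proof}

The factor $(n\ell)^a$ is attained by a boundary layer. We build it from a radial function centred outside $D$, of the same type as the Kaiser--Bessel window of signal processing.

\begin{lemma}\label{lem:layer}
There is $c_1>0$ such that, for $1\le\ell\le c_1n$ and $m=n\ell$, some $f\in\cB_n$ satisfies
\[
\|f\|=1,\qquad\|f\|_{\R^d}\le Ce^{\ell},\qquad\|Af\|\ge cm^{-a},\qquad\|A^*Af\|\le Cm^{-2a}.
\]
\end{lemma}
\begin{proof}
Choose Cartesian coordinates $y=(y_1,y')$ such that $D=\{y_1>h(y')\}$ near the origin, with $h$ smooth, $h(0)=0$ and $\nabla h(0)=0$. For $d=1$ the variable $y'$ is absent and $h=0$. Let $Y=(my_1,ny')$, and put
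\[
u=n^2|y|^2+2my_1=\ell^{-2}Y_1^2+2Y_1+|Y'|^2 .
\]
Then $u\ge-\ell^2$ on $\R^d$. On $\overline D$ we have $y_1\ge-C|y|^2$: near the origin this follows from the smoothness of $h$, and elsewhere it is trivial. Since $m\le c_1n^2$, a small $c_1$ ensures
\begin{equation}\label{ulow}
u\ge\tfrac12n^2|y|^2+2m|y_1|\ge\tfrac12|Y'|^2+2|Y_1|\qquad\text{on }\overline D .
\end{equation}

Let $M=2q+d+3$, let $P$ be the Taylor polynomial of $h$ at $0$ of degree $M-1$, and set $G=m(y_1-P(y'))$. Since $P$ has no terms of degree below two, $G$ is a polynomial in $Y$ with bounded coefficients. So is $u$. On all of $\partial D$ we have $|y_1-P(y')|\le C|y|^M$, and hence
\begin{equation}\label{Gsmall}
|G|\le Cn^{2-M}|Y|^M\qquad\text{on }\partial D .
\end{equation}

Fix an even Schwartz function $\Phi$ on $\R$ with $\Phi(0)=1$ and Fourier support in $[-\frac12,\frac12]$. Then $\Psi(u)=\Phi(\sqrt u)$ is entire and $|\Psi(u)|\le Ce^{\sqrt{|u|}/2}$. Also, $\Psi$ and its derivatives decay faster than any power as $u\to+\infty$. Define
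\[
F=G^q\,\Psi(u),\qquad f=\partial_{Y_1}^qF=m^{-q}\partial_{y_1}^qF,\qquad\mu=(mn^{d-1})^{-1/2}.
\]

\emph{Estimates on $D$.} By \eqref{ulow}, $F$ and its $Y$-derivatives decay faster than any power of $|Y|$ on $\overline D$, uniformly in $n$ and $\ell$. Therefore $\|F\|+\|f\|\le C\mu$ and $\|f\|_1\le Cm\mu$. Since $f(0)=q!$, we have $f\ge\frac12$ on a set $\{|Y|<c,\ Y_1>C|Y'|^2\}$ contained in $D$. Thus $\|f\|\ge c\mu$, and \eqref{A2} gives $\|Af\|\ge cm^{-a}\|f\|$.

Every $Y$-derivative of $F$ of order less than $q$ contains a factor $G$. By \eqref{Gsmall} it is $O(n^{2-M})$ on $\partial D$. Integrating by parts $q$ times and using the trace theorem, we obtain
\[
|\langle f,\varphi\rangle|\le C\bigl(m^{-q}\mu+n^{2-M}\bigr)\|\varphi\|_q\le Cm^{-q}\mu\|\varphi\|_q ,
\]
where the last step uses $m\le n^2$. Now \eqref{A3} gives $\|A^*Af\|\le Cm^{-2a}\|f\|$.

\emph{Estimates on $\R^d$.} The function $y\mapsto\Psi(u(y))$ is a Schwartz function. It is entire, and for complex $y$ it is bounded by $Ce^{(\ell+n|y|)/2}$. By the Paley--Wiener theorem \cite[Chapter III, \S4]{SW}, a square integrable function with this growth lies in $\cB_n$. Hence $F,f\in\cB_n$.

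On $\R^d$ we have $|G|\le C\ell(1+n|y|)^M$ and $|\Psi(u)|\le Ce^{\ell/2}$. Moreover $u\ge n^2|y|^2/2$ when $n|y|\ge4\ell$. Therefore
\[
\|f\|_{\R^d}\le(n/m)^q\|F\|_{\R^d}\le C\ell^Ce^{\ell/2}n^{-d/2}\le Ce^{\ell}\mu .
\]
It remains to divide $f$ by $\|f\|$.
\end{proof}

\subsection{Error bounds and the doubling condition}
For $n\ge1$, we measure the steepness of the prior at frequency $n$, and up to frequency $n$, by
\[
L(n)=\min\Bigl\{n,\ 1+\log\frac{w(n)}{w(2n)}\Bigr\},\qquad
\bar L(n)=\min\Bigl\{n,\ 1+\max_{0\le r\le n}\log\frac{w(r)}{w(2r)}\Bigr\}.
\]

\begin{theorem}\label{thm:lower}
Let $D$, $A$ and $w$ be as in Section~\ref{sec2}; condition \eqref{over} is not needed. For all $n\ge1$ and $\delta>0$,
\begin{equation}\label{lowbest}
\Ebest(\delta)\ge c\min\bigl\{n^{-s},\ \delta\,(nL(n))^a\bigr\}.
\end{equation}
Moreover, there is $c_*>0$ such that, if $n=c_*\delta^{-1/(s+a)}\ge1$, then
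\begin{equation}\label{lowdp}
\Edp(\delta)\ge c\,L(n)^a\,\delta^{s/(s+a)}.
\end{equation}
The constants do not depend on $w$.
\end{theorem}
\begin{proof}
Write $L=L(n)$ and $m=nL$, and let $L_0$ be a large constant. If $L\le L_0$, take $x\in X_n$ with $\|x\|=c\min\{n^{-s},\delta n^a\}$, and $\varepsilon=-Ax$. Then $b=0$, all solutions vanish, and both claims follow. From now on $n\ge L>L_0$.

First we note that
\begin{equation}\label{drop}
v(4n)\le e^{1-L}v(n).
\end{equation}
Indeed, $(r/4n)^{4n}w(r)$ is at most $16^{-n}v(n)$ for $r\le2n$, and at most $w(2n)\le e^{1-L}w(n)$ for $2n\le r\le4n$.

To construct the noise, apply Lemma~\ref{lem:layer} with $c_0n$ in place of $n$ and with $\ell=\min\{c_0c_1,\frac14\}L$. Approximate the resulting function by Lemma~\ref{lem:cheap}. The approximation error is $O(e^{-n/2})$, which is negligible compared with $m^{-2a}\ge n^{-4a}$. After rescaling, we obtain $z\in\cH$ such that $\varepsilon=Tz$ has any prescribed positive norm and
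\begin{equation}\label{noise}
\|A^*\varepsilon\|\le Cm^{-a}\|\varepsilon\|,\qquad v(n)\|z\|_{\cH}\le Cm^ae^{L/4}\|\varepsilon\|.
\end{equation}

For the signal, take $x\in X_{4n}$ and $\bar b=Ax$, with $\|\varepsilon\|\le\|\bar b\|\le L^a\|\varepsilon\|$. Lemma~\ref{lem:signal} gives
\begin{equation}\label{signal}
\|x\|_s\le Cn^{s+a}\|\bar b\|,\qquad\|A^*\bar b\|\le Cn^{-a}\|\bar b\|.
\end{equation}
Together with \eqref{drop} and \eqref{noise}, it also gives
\[
\|T^*\bar b\|_{\cH}\|z\|_{\cH}\le CL^ae^{-3L/4}\|\bar b\|\,\|\varepsilon\|.
\]
For large $L_0$, Lemma~\ref{lem:order} therefore applies to $b=\bar b+\varepsilon$ with $B=2\|\bar b\|$ and $\eta=e^{-L/8}$, and $4\eta B^2\le\frac12\|\varepsilon\|^2$. Thus every $\hat x\in\cR(b)$ satisfies
\[
\text{(I)}\ \ \langle A(x-\hat x),\bar b\rangle\ge\tfrac12\|\bar b\|^2\qquad\text{or}\qquad\text{(II)}\ \ \langle A(\hat x-x),\varepsilon\rangle\ge\tfrac12\|\varepsilon\|^2 .
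\]
By \eqref{signal}, (I) implies $\|\hat x-x\|\ge cn^a\|\bar b\|$. By \eqref{noise}, (II) implies $\|\hat x-x\|\ge cm^a\|\varepsilon\|$.

To prove \eqref{lowbest}, choose $\|\varepsilon\|=\min\{\delta,cn^{-s}m^{-a}\}$ and $\|\bar b\|=L^a\|\varepsilon\|$. Then $\|x\|_s\le1$ for small $c$, and either alternative gives the claim.

To prove \eqref{lowdp}, choose $\|\varepsilon\|=\delta$ and $\|\bar b\|=(2\tau+3)\delta$. This is allowed for large $L_0$, and $\|x\|_s\le1$ for small $c_*$. Under (I), the residual norm is at least $\frac12\|\bar b\|-\delta>\tau\delta$. So a DP solution satisfies (II), and its error is at least $c(nL)^a\delta$.
\end{proof}

\begin{theorem}\label{thm:upper}
Assume in addition \eqref{over}. There are constants $C$ and $C_*$, independent of $w$, such that
\[
\Edp(\delta)\le C\,\bar L(n)^a\,\delta^{s/(s+a)},\qquad n=C_*\delta^{-1/(s+a)},
\]
for all $\delta$ below a positive threshold that may depend on $w$.
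\end{theorem}
\begin{proof}
Write $\bar L=\bar L(n)$ and $\ell=2\lceil\bar L\rceil$, and let $\|x\|_s\le1$. We claim that some $z\in\cH$ satisfies
\begin{equation}\label{comp}
\|x-z\|\le Cn^{-s},\quad\|A(x-z)\|\le Cn^{-s-a},\quad\bigl(w(n)+e^{-\ell}v_\ell(n)\bigr)\|z\|_{\cH}\le Cn^{-s}.
\end{equation}

If $\bar L<n$, then $w(r)\le e^{\bar L}w(2r)$ for $r\le n$. Iteration gives $w(r)\le e^{\bar L}(n/r)^\ell w(n)$, so $e^{-\ell}v_\ell(n)\le w(n)$. By \eqref{over1}, the function of Lemma~\ref{lem:jackson} satisfies \eqref{comp}.

If $\bar L=n$, then $w(n)\le v_\ell(n)\le v(n)$. Take $f\in\cB_{c_0n}$ from Lemma~\ref{lem:jackson}, and then $z$ from Lemma~\ref{lem:cheap}. Both alternatives of that lemma give $v(n)\|z\|_{\cH}\le Cn^{-s}$, the first one by \eqref{over1}. This proves \eqref{comp}.

For large $C_*$, \eqref{comp} gives $\|b-Tz\|\le\frac12(1+\tau)\delta$. By Lemma~\ref{lem:dp}, a DP solution satisfies $\|\hat x-z\|_{\cH}\le C\|z\|_{\cH}$. It also satisfies $\|A(\hat x-z)\|\le2\tau\delta$. Applying Lemma~\ref{lem:markov} to $\hat x-z$, we get
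\[
\|\hat x-x\|\le C\ell^a(n^a\delta+n^{-s})\le C\bar L^a\delta^{s/(s+a)}.\qedhere
\]
\end{proof}

We can now characterize the order optimal priors.

\begin{theorem}\label{thm:main}
Let $D$, $A$ and $w$ be as in Section~\ref{sec2}, and assume \eqref{over}. The following are equivalent:
\begin{enumerate}
\item[(i)] $\sup_{r>0}w(r)/w(2r)<\infty$;
\item[(ii)] $\Edp(\delta)=O(\delta^{s/(s+a)})$ as $\delta\to0$;
\item[(iii)] $\Ebest(\delta)=O(\delta^{s/(s+a)})$ as $\delta\to0$.
\end{enumerate}
The implication from (iii) to (i) does not need \eqref{over}. In particular, if $\kappa\in C^\infty$, then (iii) fails for every $s>0$ and every operator satisfying \eqref{A}.
\end{theorem}
\begin{proof}
Under (i), $\bar L$ is bounded, and Theorem~\ref{thm:upper} gives (ii). Clearly (ii) implies (iii).

If (i) fails, then $L(n)\to\infty$ along a sequence $n\to\infty$. For $\delta=n^{-s}(nL(n))^{-a}$, \eqref{lowbest} gives
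\[
\delta^{-s/(s+a)}\Ebest(\delta)\ge c\,L(n)^{as/(s+a)}\to\infty .
\]
Finally, (i) implies $w(r)\ge c'(1+r)^{-M}$ for some $c',M>0$. The spectral density then has an infinite moment, so $\kappa\notin C^\infty$.
\end{proof}

Since $\cR(b)$ contains the TGSVD and MAP solutions, the loss is not caused by the Krylov approximation. It remains when the dominant generalized singular subspaces are known exactly.

\section{Results for Mat\'ern and Gaussian kernels}\label{sec5}
Up to constant factors, which do not affect $\cR(b)$, the Mat\'ern kernel with smoothness $\nu$ and length scale $\rho$ has
\[
w(r)=(2\nu/\rho^2+r^2)^{-p/2},\qquad p=\nu+d/2 .
\]
The exponential kernel is the case $\nu=1/2$. The Gaussian kernel $\exp(-|y|^2/(2\rho^2))$ has $w(r)=\exp(-\rho^2r^2/4)$.

\subsection{Bounded noise}
\begin{corollary}\label{cor:kernels}
Let $D$ and $A$ be as in Section~\ref{sec2}. For a fixed kernel and all sufficiently small $\delta$, the following hold.
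\begin{enumerate}
\item[(a)] For a Mat\'ern kernel with $p>s$, $\Edp(\delta)\asymp p^a\delta^{s/(s+a)}$, with constants independent of $\nu$ and $\rho$.
\item[(b)] For $w(r)=\exp(-r^\beta)$ with $\beta>0$, and with $\gamma=\min\{\beta,1\}$,
\[
\Edp(\delta)\asymp\delta^{(s-\gamma a)/(s+a)},\qquad\Ebest(\delta)\ge c\,\delta^{s/(s+a+\gamma a)}.
\]
\item[(c)] For the Gaussian kernel, $\Edp(\delta)\asymp\delta^{(s-a)/(s+a)}$ and $\Ebest(\delta)\ge c\,\delta^{s/(s+2a)}$.
\end{enumerate}
Moreover, if the Gaussian length scale is chosen a priori as $\rho=\rho(\delta)$, then $\Ebest(\delta)=O(\delta^{s/(s+a)})$ requires $\rho(\delta)=O(\delta^{1/(s+a)})$.
\end{corollary}
\begin{proof}
In (a), both $L(n)$ and $\bar L(n)$ tend to $1+p\log2$. In (b), they are of order $n^\gamma$. In (c), they equal $\min\{n,1+3\rho^2n^2/4\}$. Apply Theorems~\ref{thm:lower} and \ref{thm:upper}, balancing the two terms in \eqref{lowbest}.

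For the last claim, suppose that $\rho(\delta)\delta^{-1/(s+a)}\to\infty$ along a sequence. Fix $\eta>0$ and take $n=\eta\delta^{-1/(s+a)}$. Then $L(n)\to\infty$, so eventually $\Ebest(\delta)\ge c\eta^{-s}\delta^{s/(s+a)}$. Since $\eta$ is arbitrary, the optimal rate fails.
\end{proof}

\subsection{Gaussian white noise}
The noise in Theorem~\ref{thm:lower} is chosen adversarially. We now show that random noise causes a loss as well. Let
\[
b_i=\langle Ax,u_i\rangle+\delta W_i ,
\]
with independent standard normal $W_i$. Then $T^*b=\sum_i\sigma_ib_iz_i$ belongs to $\cH$ almost surely. All solutions in $\cR(b)$ depend on $b$ only through $T^*b$, so they remain well defined. In this subsection constants may depend on the kernel and on the auxiliary exponents.

For comparison, we record that Mat\'ern priors attain the usual rate. Such results are known in Hilbert scales \cite{KVZ,GVY}.

\begin{proposition}\label{prop:matern}
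Let $D$ and $A$ be as in Section~\ref{sec2}. For a Mat\'ern kernel with $p>s$ and a suitable $\lambda=\lambda(\delta)$, the MAP estimate has root mean square error $O(\delta^{s/(s+a+d/2)})$, uniformly for $\|x\|_s\le1$.
\end{proposition}
\begin{proof}
Let $n=\delta^{-1/(s+a+d/2)}$ and $\lambda=n^{-2a}w(n)^2$. Take $f$ from Lemma~\ref{lem:jackson}, and put $h=x_{\infty,\lambda}-f$. Testing the normal equation with $h$ gives
\[
\bigl(\|Th\|^2+\lambda\|h\|_{\cH}^2\bigr)^{1/2}\le\|A(x-f)\|+\sqrt\lambda\,\|f\|_{\cH}+\delta\Bigl(\sum_i\frac{\sigma_i^2W_i^2}{\sigma_i^2+\lambda}\Bigr)^{1/2}.
\]
The first two terms on the right are $O(n^{-s-a})$. Since $\cH=H^p(D)$, \eqref{A1} gives $\sigma_i\le Ci^{-(a+p)/d}$, so the sum has mean $O(n^d)$. Lemma~\ref{lem:markov}, with a fixed $\ell\ge\max\{p,2\}$, bounds $\|h\|$ by $Cn^a$ times the left-hand side. The error is therefore $O(n^{-s}+\delta n^{a+d/2})$.
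\end{proof}

The lower bound needs three lemmas. The first controls the residual of a solution through the data near its cutoff. For $\theta>0$, put
\[
Q(\theta)=\sum_i\min\{\sigma_i^2/\theta,\ \theta/\sigma_i^2\}\,b_i^2 .
\]
The proof uses Nemirovskii's device of dividing the residual polynomial by its first linear factor \cite{Nem,HR}.

\begin{lemma}\label{lem:filter}
Almost surely, every $\hat x\in\cR(b)$ has the form $\sum_if_ib_iz_i/\sigma_i$, and there is $\theta>0$ with
\[
\|\hat x\|_{\cH}\le\|T^*b\|_{\cH}/\theta,\qquad\sum_{\sigma_i^2>\theta}(1-f_i)^2b_i^2\le6Q(\theta).
\]
For MAP and TGSVD solutions, also $|1-f_i|\le\theta/\sigma_i^2$ for all $i$.
\end{lemma}
\begin{proof}
For $\hat x=0$, take $\theta>\sigma_1^2$. For MAP take $\theta=\lambda$, and for TGSVD take $\theta=\sigma_k^2$.

Let $\hat x=x_{k,\lambda}$ with $1\le k<\infty$, and write $t_i=\sigma_i^2$. Let $\theta_1<\dots<\theta_k$ be the Ritz values of $T^*T$ on $\cS_k$, and $R(t)=\prod_j(1-t/\theta_j)$. This is the orthogonal polynomial of degree $k$ for the weights $t_ib_i^2$ at the points $t_i$. Write $\hat x=P(T^*T)T^*b$ with $\deg P<k$. By the optimality condition, $1-(t+\lambda)P(t)$ is orthogonal to all polynomials of degree less than $k$. It therefore equals $R(t)/R(-\lambda)$, and
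\begin{equation}\label{filter}
|1-f_i|\le\frac{\lambda}{t_i+\lambda}+\frac{|R(t_i)|}{1+\lambda\mu},\qquad\mu=\sum_j\theta_j^{-1}.
\end{equation}
Take $\theta=\max\{\lambda,1/\mu\}$. The first claim follows from $(\theta_1+\lambda)\|\hat x\|_{\cH}^2\le\langle T^*b,\hat x\rangle_{\cH}$.

On $[0,\theta_1]$ we have $0\le R(t)\le e^{-\mu t}$. Orthogonality of $R$ to $R(t)/(t-\theta_1)$ gives
\[
\sum_{t_i>\theta_1}\frac{t_iR(t_i)^2}{t_i-\theta_1}\,b_i^2=\sum_{t_i<\theta_1}\frac{t_iR(t_i)^2}{\theta_1-t_i}\,b_i^2\le\sum_i\mu t_ie^{-\mu t_i}b_i^2 .
\]
Also $R(t)^2\le\mu te^{-\mu t}$ for $1/\mu\le t\le\theta_1$. Hence
\[
\sum_{t_i>\theta}R(t_i)^2b_i^2\le2\sum_i\mu t_ie^{-\mu t_i}b_i^2 .
\]
Since $\mu te^{-\mu t}/(1+\lambda\mu)\le\min\{t/\theta,\theta/t\}$, the second claim follows from \eqref{filter}.
\end{proof}

From now on $D=(0,1)^d$, and $\kappa$ is the Gaussian kernel with a fixed length scale $\rho$. The functions
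\[
e_\alpha(y)=\frac{\kappa(y)\,y^\alpha}{\rho^{|\alpha|}\sqrt{\alpha!}},\qquad\alpha\in\mathbb N_0^d,
\]
form an orthonormal basis of $\cH$ \cite{SHS}. The second lemma shows that few singular values lie near any cutoff.

\begin{lemma}\label{lem:count}
For $\theta=e^{-t}$ with $t\ge2$,
\[
\sum_i\min\{\sigma_i^2/\theta,\ \theta/\sigma_i^2\}\log(i+1)\le Ct^{d-1}\log^2t .
\]
\end{lemma}
\begin{proof}
Let $\cN(t)=\#\{i:\sigma_i^2>e^{-t}\}$. It suffices to show that, for large $t$,
\begin{equation}\label{band}
\cN(t+1)-\cN(t)\le Ct^{d-1}\log t .
\end{equation}
Indeed, $\cN$ then grows at most polynomially, and we can sum over the bands $e^{-j-1}<\sigma_i^2\le e^{-j}$.

Let $n=\lceil t\rceil$, $M=\lceil\log t\rceil$ and $\cP_n=\operatorname{span}\{e_\alpha:|\alpha|\le n\}$. Suppose that $z\in\cP_{n-M}$ is orthogonal in $\cH$ to $z_1,\dots,z_{\cN(t)}$. Lemma~\ref{lem:markov} with $\ell=n$ gives $\|z\|\le Ct^{2a}e^{-t/2}\|z\|_{\cH}$. The basis shows that $\|y_1^Mz\|_{\cH}\ge\rho^M\sqrt{M!}\,\|z\|_{\cH}$, and this factor grows faster than any power of $t$. Thus
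\[
\|T(y_1^Mz)\|\le C\|z\|\le\tfrac14e^{-t/2}\|y_1^Mz\|_{\cH}.
\]
These functions $y_1^Mz$ form a subspace of $\cP_n$ of codimension at most $\cN(t)+CMn^{d-1}$.

On $D$ we have $\sum_{|\alpha|>n}e_\alpha^2\le\sum_{j>n}(d/\rho^2)^j/j!$, so $T$ has norm at most $e^{-t}$ on $\cP_n^\perp$. On the sum of the two subspaces, $T$ has norm at most $e^{-(t+1)/2}$. The min--max principle gives \eqref{band}.
\end{proof}

The third lemma shows that the dominant singular subspaces contain many directions in which noise is strongly amplified.

\begin{lemma}\label{lem:many}
Fix $0<\gamma<1$ and $\eta>0$. For every large integer $n$ there is a subspace
\[
U_n\subset\operatorname{span}\{u_i:\ \sigma_i^2>\exp(-n^{1+\eta})\}
\]
of dimension at least $\frac12n^{d-\gamma}$, on which $\|A^*u\|\le Cn^{-(1+\gamma)a}\|u\|$.
\end{lemma}
\begin{proof}
Let $m=n^{1+\gamma}$ and $0\ne\phi\in C_c^\infty(0,1)$. For integers $0\le j_1\le n^{1-\gamma}-1$ and $0\le j_2,\dots,j_d<n$, put
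\[
\psi_j(y)=\phi^{(q)}(my_1-j_1)\prod_{k=2}^d\phi(ny_k-j_k).
\]
These functions have disjoint supports in the layer $y_1\le n^{-2\gamma}$. Every $\psi$ in their span $\mathcal F$ satisfies the hypotheses of \eqref{A2} and \eqref{A3}. Hence
\begin{equation}\label{span}
\|A\psi\|\ge cm^{-a}\|\psi\|,\qquad\|A^*A\psi\|\le Cm^{-2a}\|\psi\|.
\end{equation}

Substitute $y_k=\sin^2\vartheta_k$. In the layer, the first derivative of $m\sin^2\vartheta_1$ is at most $2n$ in modulus, and its higher derivatives are $O(n^2)$. So $\psi_j/\kappa$ becomes a smooth function, even and $\pi$-periodic in each variable, whose derivatives of order $r$ are $O(n^r)$. Truncate its cosine series at the index $n'=\lceil n^{1+\eta/2}\rceil$. This gives a polynomial $P_j(y)$ of degree at most $n'$ in each variable, with $\|\psi_j-\kappa P_j\|=O(n^{-r})$ for every $r$. The monomial coefficients of $P_j$ are at most $C^{n'}$ in modulus, as are those of the shifted Chebyshev polynomials. Therefore $\|\kappa P_j\|_{\cH}\le\exp(Cn'\log n')$.

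Let $\Pi$ be the orthogonal projector onto the span in the statement. Then
\[
\|(I-\Pi)A\psi_j\|\le C\|\psi_j-\kappa P_j\|+\exp(-\tfrac12n^{1+\eta})\|\kappa P_j\|_{\cH}=O(n^{-r})
\]
for every $r$, uniformly in $j$. The $\psi_j$ are orthogonal, there are at most $n^d$ of them, and their norms are of order $n^{-(d+\gamma)/2}$. So $(I-\Pi)A$ has norm $O(n^{-r})$ on $\mathcal F$ for every $r$. By \eqref{span}, $U_n=\Pi A\mathcal F$ has the required properties.
\end{proof}

\begin{theorem}\label{thm:white}
Let $D=(0,1)^d$, let $A$ satisfy \eqref{A} with $a>1/2$, and let $\kappa$ be a fixed Gaussian kernel. Let $s>0$ and $0<\chi<\frac12-\frac1{4a}$. For every small $\delta$ there is $x$ with $\|x\|_s\le1$ such that, with probability tending to one as $\delta\to0$,
\[
\inf_{\hat x\in\cR(b)}\|\hat x-x\|\ge c\,\delta^{s/(s+a+d/2+\chi)}.
\]
If the infimum is restricted to MAP and TGSVD solutions, the same holds for every $0<\chi<a-\frac12$.
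\end{theorem}
\begin{proof}
In the first case put $\gamma=1/(2a)$, so that $2\chi<1-\gamma$. In the second, take $\gamma<1$ close to one. In both cases $\chi<\gamma(a-\frac12)$. Fix a small $\eta>0$, and define $n_\delta$ by
\[
n_\delta^{-s}=\delta\,n_\delta^{a+d/2+\chi}.
\]
We must show that all errors are at least $cn_\delta^{-s}$.

\emph{The signal.} Let $J=\dim X_{n_\delta}$, and let $h_i$ be the orthogonal projection of $A^*u_i$ onto $X_{n_\delta}$. Lemma~\ref{lem:signal} gives $\|h_i\|\le Cn_\delta^{-a}$ and $\sum_i\|h_i\|^2\le CJn_\delta^{-2a}$. So at most $CJ^2$ indices have $\|h_i\|^2>n_\delta^{-2a}/J$. A uniformly distributed unit vector $x\in X_{n_\delta}$ satisfies $|\langle x,h_i\rangle|>t\|h_i\|$ with probability at most $2e^{-Jt^2/2}$. By a union bound over those indices, some unit vector has $\langle x,h_i\rangle^2\le Cn_\delta^{-2a}J^{-1}\log J$ for all $i$. Rescale it to $\|x\|=cn_\delta^{-s}$. Then $\|x\|_s\le1$ and
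\[
\langle Ax,u_i\rangle^2\le C\delta^2n_\delta^{2\chi}\log n_\delta\qquad\text{for all }i .
\]

\emph{The event.} Let $\Pi_n$ be the orthogonal projector onto $U_n$, and put $\Pi_nW=\sum_iW_i\Pi_nu_i$, which is a finite sum. With probability tending to one, the following hold together:
\begin{itemize}
\item $\|T^*b\|_{\cH}\le1$;
\item $W_i^2\le4\log(n_\delta(i+1))$ for all $i$;
\item $\|\Pi_nW\|^2\ge\frac14n^{d-\gamma}$ for all $n\ge\lfloor(n_\delta/2)^{1/(1+\eta)}\rfloor$.
\end{itemize}
The first follows from $\mathbb E\|T^*b\|_{\cH}^2\le C(\|x\|^2+\delta^2)$. The others follow from union bounds, since $\mathbb P(W_i^2>t)\le e^{-t/2}$, and a chi-squared variable with $k$ degrees of freedom is below $k/2$ with probability at most $e^{-k/16}$. On this event, Lemma~\ref{lem:count} gives
\begin{equation}\label{Q}
Q(e^{-t})\le C\delta^2t^{d-1+2\chi}\log^3t\qquad\text{for all }t\ge n_\delta .
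\end{equation}
Now take any admissible $\hat x$, and let $\theta=e^{-t}$ be given by Lemma~\ref{lem:filter}.

\emph{The case $t\le n_\delta$.} For the Gaussian kernel, $v(n)\le C(C/n)^{n/2}$. By Lemmas~\ref{lem:signal} and \ref{lem:filter},
\[
|\langle A\hat x,Ax\rangle|\le Ce^{n_\delta}v(n_\delta)\le\tfrac12\|Ax\|^2
\]
for small $\delta$. Hence $\|\hat x-x\|\ge\|Ax\|^2/(2\|A^*Ax\|)\ge c\|x\|$.

\emph{The case $t>n_\delta$.} Let $n=\lfloor(t/2)^{1/(1+\eta)}\rfloor$. Then $U_n$ involves only indices with $\sigma_i^2>\theta^{1/2}$, so
\[
\Pi_nA(\hat x-x)=\delta\,\Pi_nW-\Pi_nr,\qquad r=\sum_{\sigma_i^2>\theta^{1/2}}(1-f_i)b_iu_i .
\]
We claim that $\|r\|^2=o(\delta^2n^{d-\gamma})$, uniformly in $\hat x$. For the first assertion of the theorem, this follows from $\|r\|^2\le6Q(\theta)$ and \eqref{Q}, because $(1+\eta)(d-1+2\chi)<d-\gamma$ for small $\eta$. For MAP and TGSVD solutions, it follows from $\|r\|^2\le\theta^{1/2}Q(\theta)$ and \eqref{Q}.

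Thus $\|\Pi_nA(\hat x-x)\|\ge c\delta n^{(d-\gamma)/2}$. By Lemma~\ref{lem:many}, $\|\Pi_nA\|\le Cn^{-(1+\gamma)a}$. For small $\eta$ we conclude that
\[
\|\hat x-x\|\ge c\,\delta\,n^{a+d/2+\gamma(a-1/2)}\ge c\,\delta\,n_\delta^{a+d/2+\chi}=c\,n_\delta^{-s}.\qedhere
\]
\end{proof}

For numerical differentiation ($a=d=1$), a Mat\'ern prior with $p>s$ attains the exponent $s/(s+3/2)$. With a fixed Gaussian kernel, no SPR or hybrid solution attains an exponent above $s/(s+7/4)$, and no posterior mean attains one above $s/(s+2)$.

\section{Conclusion}\label{sec6}
We have studied finitely smoothing problems on bounded domains, with stationary priors whose spectral density is positive, continuous and radially nonincreasing. For bounded noise and oversmoothing priors, order optimality depends on one property of the kernel, the doubling condition. The answer is the same for SPR, the hybrid method, TGSVD and the MAP estimate. Mat\'ern kernels satisfy the condition, and infinitely smooth kernels do not. For a fixed Gaussian kernel the loss is a power of the noise level, and on a cube with $a>1/2$ it persists under white noise.

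The rates for DP in Corollary~\ref{cor:kernels} are sharp. We have not shown that the lower exponents for the oracle error, or those for white noise, are sharp. All bounds concern the worst case over a Sobolev ball. Severely ill-posed operators and length scales chosen from the data are not covered.

\end{document}
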